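\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\Sy}{\mathbf{\Sigma}_y}
\newcommand{\So}{\mathbf{\Sigma}_0}
\newcommand{\Xg}{\mathbf{X}_{\mathrm{gen}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A Short Proof of the Global Minimum Property of Block Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider block sparse Bayesian learning for multiple measurement vectors (MMV) with temporally correlated sources. A theorem of Zhang and Rao states that, as the noise parameter $\lambda$ tends to zero, the global minimum of the cost function is unique and yields the sparsest solution, whatever correlation matrices are used. Their argument is an outline that rests on a reformulation in the source space and on the asymptotics of an implicitly defined penalty, both taken from earlier work. We give a short and complete proof that needs neither. After the hyperparameters are sorted, a single scalar inequality identifies the true support, and a single matrix equation then gives the estimate. The proof invokes no result from the sparse recovery literature and shows that the error is $\cO(\lambda)$. A few more lines show that the minimizer is unique and has exactly the true support for every sufficiently small positive $\lambda$.
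\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse signal recovery from multiple measurement vectors (MMV) is based, in the noiseless case, on the model
\begin{equation}
\m{Y}=\bPhi\m{X}.
\label{equ:MMV}
\end{equation}
Here the dictionary $\bPhi\in\mathbb{R}^{N\times M}$ $(N<M)$ and the measurements $\m{Y}\in\mathbb{R}^{N\times L}$ are given. One seeks the source matrix $\m{X}\in\mathbb{R}^{M\times L}$ with the fewest nonzero rows. Conditions under which this matrix is unique were given by Cotter et al.\ \cite{Cotter2005} and by Chen and Huo \cite{Chen2006}; see also \cite{Davies2012}.

Sparse Bayesian learning (SBL), due to Tipping \cite{Tipping2001}, assigns a variance to each source and selects the variances by maximum likelihood. Wipf and Rao applied it to sparse recovery with one measurement vector \cite{Wipf2004} and then with several \cite{Wipf2007}. They identified the reason why its global minimum is sparse: at a sparse solution, the log-determinant in the cost function tends to $-\infty$ as the noise parameter $\lambda$ vanishes, while the data term stays bounded. Our proof starts from the same observation.

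Zhang and Rao \cite{Zhang2011} introduced the block SBL (bSBL) framework, in which each source also has a temporal correlation matrix. Their main theorem \cite[Theorem~1]{Zhang2011} says that, as $\lambda\to0$, the unique global minimum recovers the true sources for any choice of these matrices. They outline a proof that adapts an argument of Wipf et al.\ \cite{Wipf2010} and works with an equivalent penalty on the sources, a technique treated at length in \cite{Wipf2011}. Zhang, Zhu and Xia \cite{Zhang2024} later drew on this proof for a more flexible block prior. Related guarantees were obtained by Xin and Wipf \cite{Xin2014} for rank minimization, and by Khanna and Murthy \cite{Khanna2017} for random Gaussian sources.

In this work we prove the theorem of \cite{Zhang2011} directly in terms of the variances. We list the sources by decreasing variance and stop as soon as the listed ones can explain the data. If the last listed variance plus $\lambda$ equals $p$, then the data term is at least of order $1/p$, while the log-determinant gains only a multiple of $\log(1/p)$. So $p$ cannot be small at a minimum. Every listed source then costs about $L\log(1/\lambda)$, and only the shortest possible list is affordable.

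Section \ref{sec:framework} recalls the framework, and Section \ref{sec:analysis} states the results. Section \ref{sec:discussion} compares our proof with the earlier one, and Section \ref{sec:conclusion} concludes. All proofs are collected in the Appendix.

Our notation is as follows:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $d(\m{v},\cV)$ is the distance from $\m{v}$ to the subspace $\cV$;
\item $|\m{A}|$ and $\Tr(\m{A})$ are the determinant and the trace of $\m{A}$, and $|J|$ is the size of a set $J$;
\item $\m{A}\succeq\m{B}$ means that $\m{A}-\m{B}$ is positive semidefinite;
\item $\otimes$ is the Kronecker product, $\mathrm{vec}(\cdot)$ stacks columns, and $\mathrm{diag}\{\cdot\}$ forms a block diagonal matrix;
\item $\bphi_i$ is the $i$-th column of $\bPhi$, and $\bPhi_J$ consists of the columns indexed by $J$.
\end{itemize}

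\section{Block Sparse Bayesian Learning Framework}
\label{sec:framework}

In bSBL the $i$-th row of $\m{X}$ has the prior $\mathcal{N}(\m{0},\gamma_i\m{B}_i)$, with $\gamma_i\ge0$ and $\m{B}_i\in\mathbb{R}^{L\times L}$ positive definite. Put $\m{y}=\mathrm{vec}(\m{Y}^T)$, $\m{D}=\bPhi\otimes\m{I}_L$ and $\So=\mathrm{diag}\{\gamma_1\m{B}_1,\cdots,\gamma_M\m{B}_M\}$. For $\lambda>0$, the cost function and the source estimate are
\begin{align}
\cL(\bg)&=\m{y}^T\Sy^{-1}\m{y}+\log|\Sy|,\label{equ:cost}\\
\mathrm{vec}(\widehat{\m{X}}^T)&=\So\m{D}^T\Sy^{-1}\m{y},\label{equ:estimate}
\end{align}
where $\Sy\triangleq\lambda\m{I}+\m{D}\So\m{D}^T$. As in the proof in \cite{Zhang2011}, the matrices $\m{B}_i$ are given but arbitrary, and $\cL$ is minimized over $\bg\in[0,\infty)^M$.

Let $\m{Y}=\bPhi\Xg$. Write $\m{x}_i^T$ and $\widehat{\m{x}}_i^T$ for the $i$-th rows of $\Xg$ and $\widehat{\m{X}}$. Let $S\triangleq\{i:\m{x}_i\ne\m{0}\}$ and $K\triangleq|S|$. We absorb the correlation matrices into the dictionary by setting
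\[
\m{W}_i\triangleq\bphi_i\otimes\m{B}_i^{1/2},\qquad \m{z}_i\triangleq\m{B}_i^{-1/2}\m{x}_i .
\]
For an index set $J$, let $\m{W}_J\triangleq[\m{W}_i]_{i\in J}$. With $\m{A}\triangleq\m{W}_S$, and with $\m{z}$ the stack of the $\m{z}_i$ for $i\in S$, we have $\m{y}=\m{A}\m{z}$ and
\begin{align}
\Sy&=\lambda\m{I}+\textstyle\sum_{i=1}^M\gamma_i\m{W}_i\m{W}_i^T,\label{equ:Sy}\\
\m{B}_i^{-1/2}\widehat{\m{x}}_i&=\gamma_i\m{W}_i^T\Sy^{-1}\m{y}.\label{equ:xi}
\end{align}

The range of $\m{W}_J$ is denoted by $\cV_J$, with $\cV_\emptyset=\{\m{0}\}$. It equals the range of $\bPhi_J\otimes\m{I}_L$, so it does not depend on the $\m{B}_i$. Moreover, $\m{y}\in\cV_J$ exactly when (\ref{equ:MMV}) has a solution whose nonzero rows all lie in $J$.

\section{Analysis of the Global Minimum}
\label{sec:analysis}

We make the same assumptions as \cite{Zhang2011}. Any $N$ columns of $\bPhi$ are linearly independent (the unique representation property, URP), $\Xg$ has rank $L$, and
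\begin{equation}
K<(N+L)/2 .
\label{equ:K}
\end{equation}
Since $L\le K$, it follows that $1\le K<N$.

Choose $0<a\le b$ with $a\m{I}\preceq\m{B}_i\preceq b\m{I}$ for all $i$. Below, $c$ and $C$ are positive constants whose values may change from one occurrence to the next. These constants, those implied by $\cO(\cdot)$, and the threshold implied by ``small $\lambda$'' depend only on $\bPhi$, $\Xg$, $a$ and $b$. For example, $\m{W}_J=(\bPhi_J\otimes\m{I}_L)\,\mathrm{diag}\{\m{B}_i^{1/2}\}_{i\in J}$, so the URP gives
\begin{equation}
c\,\m{I}\preceq\m{W}_J^T\m{W}_J\preceq C\,\m{I}\qquad(1\le|J|\le N).
\label{equ:URP}
\end{equation}

\subsection{The Global Minimum as $\lambda\to0$}

Two elementary lemmas are needed. The first is the known uniqueness of the sparsest solution \cite{Cotter2005,Chen2006}, which we reprove for completeness.

\begin{lemma}\label{lemma:support}
If $\m{y}\in\cV_J$ and $|J|\le K$, then $J=S$.
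\end{lemma}

The second is an instance of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lemma:CS}
For every $\m{v}\in\mathbb{R}^{NL}$ and $J\subsetneq\{1,\cdots,M\}$,
\[
\m{v}^T\Sy^{-1}\m{v}\ \ge\ \frac{c\,d(\m{v},\cV_J)^2}{\lambda+\max_{j\notin J}\gamma_j}.
\]
\end{lemma}

We can now state Theorem 1 of \cite{Zhang2011}, together with a rate of convergence. Define $\bg^*$ by
\[
\gamma_i^*\triangleq\frac1L\,\m{x}_i^T\m{B}_i^{-1}\m{x}_i,\qquad i=1,\cdots,M .
\]
This expression also appears in \cite[Lemma~3]{Zhang2011}, which we do not use.

\begin{theorem}\label{theorem:global}
For every $\lambda>0$ the cost function (\ref{equ:cost}) attains its minimum. For small $\lambda$, every global minimizer $\widehat{\bg}$ and the corresponding estimate (\ref{equ:estimate}) satisfy
\[
\widehat{\bg}=\bg^*+\cO(\lambda),\qquad\widehat{\m{X}}=\Xg+\cO(\lambda).
\]
Thus, for any positive definite $\m{B}_1,\cdots,\m{B}_M$, the global minimizers converge to the single point $\bg^*$ as $\lambda\to0$, and the limiting estimate is $\Xg$.
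\end{theorem}

The Appendix contains the proofs of the lemmas and of the theorem. It also shows that the estimate computed from $\bg^*$ itself tends to $\Xg$, so one may equally well pass to the limit in $\widehat{\bg}$ first.

The constants depend on the $\m{B}_i$ only through $a$ and $b$. Hence the error bounds remain valid when these matrices are learned from the data and vary with $\lambda$, provided their eigenvalues stay in $[a,b]$. The common choice $\m{B}_i=\m{B}$ of the T-SBL algorithm \cite{Zhang2011} is a special case.

\subsection{The Global Minimum at Small Positive $\lambda$}

Theorem \ref{theorem:global} gives uniqueness in the limit. In fact uniqueness and exact sparsity hold before the limit is taken.

\begin{theorem}\label{theorem:exact}
For small $\lambda>0$ the cost function (\ref{equ:cost}) has exactly one global minimizer $\widehat{\bg}$, and $\widehat{\gamma}_i>0$ if and only if $i\in S$.
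\end{theorem}

This is proved at the end of the Appendix. It is not needed for Theorem \ref{theorem:global}.

\section{Discussions}
\label{sec:discussion}

\subsection{Comparison with the Earlier Proof}

The outline in \cite{Zhang2011} introduces the penalty
\[
g(\m{x})\triangleq\min_{\bg}\big[\m{x}^T\So^{-1}\m{x}+\log|\Sy|\big]
\]
and refers to \cite{Wipf2010} for two facts about it. The first is that, as $\lambda\to0$, minimizing $\cL$ becomes equivalent to minimizing $g$ subject to $\m{y}=\m{D}\m{x}$. The second is the expansion
\begin{equation}
g(\m{x})=\big(N-\min[N,k]\big)L\log\lambda+\text{bounded remainder}
\label{equ:expansion}
\end{equation}
for a vector $\m{x}$ with $k$ nonzero blocks. The uniqueness of the sparsest solution is then quoted, and the value of $\widehat{\bg}$ is found in a separate lemma by a further limiting argument.

A complete proof along these lines needs more than the two facts, because the remainder in (\ref{equ:expansion}) is not bounded uniformly in $\m{x}$.\footnote{By the URP, nonzero null vectors of $\bPhi$ have more than $N$ nonzero entries. So feasible points with $k>N$ come arbitrarily close to $\m{x}_{\mathrm{gen}}=\mathrm{vec}(\Xg^T)$. For fixed $\lambda$, the function $g$ is an infimum, over positive $\bg$, of continuous functions, and is therefore upper semicontinuous. Hence one of these points has $g(\m{x})\le g(\m{x}_{\mathrm{gen}})+1$, and this bound tends to $-\infty$ as $\lambda\to0$.} The minimizer moves with $\lambda$, and one must control variances that tend to zero at intermediate rates.

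Our proof has no auxiliary penalty, no constrained problem, and no exchange of a limit with a minimization. They are all replaced by inequality (\ref{equ:key}) in the Appendix, which holds for every $\bg$ and every $\lambda$ and so covers all rates at once. We have not seen this argument elsewhere. The optimality conditions used after it are standard: (\ref{equ:fixed}) is the block form of MacKay's fixed-point rule \cite{MacKay1992,Tipping2001}, and the test that forces $\gamma_j=0$ is akin to the pruning criterion of Faul and Tipping \cite{Faul2002}.

\subsection{The Condition on the Number of Sources}

The rank assumption and (\ref{equ:K}) enter the proofs only through Lemma \ref{lemma:support} and the inequality $1\le K<N$. Both theorems therefore hold, under the URP, whenever $1\le K<N$ and $\Xg$ is the unique sparsest solution.

This includes the probability-one variant mentioned in \cite{Zhang2011}. Fix $S$ with $1\le K<N$, and let $J\ne S$ with $|J|\le K$. There is an index $i\in S\setminus J$, and by the URP $\bphi_i$ is not in the range of $\bPhi_J$. So, among the matrices $\Xg$ that vanish outside the rows $S$, those with $\m{y}\in\cV_J$ form a proper subspace. The conclusion of Lemma \ref{lemma:support} holds outside the union of these finitely many subspaces, which has measure zero.

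\section{Conclusions}
\label{sec:conclusion}

We gave a self-contained proof that the global minimum of the bSBL cost function recovers the sparsest MMV solution as $\lambda\to0$, for arbitrary positive definite correlation matrices. The proof compares the cost at one test point with one lower bound, obtained by sorting the hyperparameters. It also yields an $\cO(\lambda)$ error bound, as well as uniqueness and exact support recovery for small positive $\lambda$.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lemma:support}}

Let $\m{Y}=\bPhi\m{X}$, with the nonzero rows of $\m{X}$ in $J$. Since $\bPhi_S$ has independent columns, $\m{Y}$ has rank $L$. Its range lies in the ranges of both $\bPhi_S$ and $\bPhi_J$, so
\[
\mathrm{rank}(\bPhi_{S\cup J})\le 2K-L<N .
\]
By the URP this rank equals $\min(|S\cup J|,N)$, so the columns of $\bPhi_{S\cup J}$ are independent. Hence $\m{X}=\Xg$, which gives $S\subseteq J$ and thus $J=S$. \hfill$\blacksquare$

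\subsection{Proof of Lemma \ref{lemma:CS}}

Let $\m{e}$ be the component of $\m{v}$ orthogonal to $\cV_J$, so that $\|\m{e}\|=d(\m{v},\cV_J)$. Since $\m{W}_i^T\m{e}=\m{0}$ for $i\in J$, (\ref{equ:Sy}) gives $\m{e}^T\Sy\m{e}\le C(\lambda+\max_{j\notin J}\gamma_j)\|\m{e}\|^2$. The claim now follows from
\[
\|\m{e}\|^4=(\m{e}^T\m{v})^2\le(\m{e}^T\Sy\m{e})(\m{v}^T\Sy^{-1}\m{v}).
\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{theorem:global}}

\emph{Step 1: the support.} Given any $\bg$, sort its entries as $\gamma_{i_1}\ge\cdots\ge\gamma_{i_M}$, and put
\[
p_n\triangleq\lambda+\gamma_{i_n},\qquad J_n\triangleq\{i_1,\cdots,i_n\}.
\]
Let $k$ be the least integer with $\m{y}\in\cV_{J_k}$. By Lemma \ref{lemma:support}, $k\ge K$, and $k=K$ implies $J_K=S$.

The distance $d(\m{y},\cV_{J_{k-1}})$ is positive and has only finitely many possible values. So Lemma \ref{lemma:CS} gives $\m{y}^T\Sy^{-1}\m{y}\ge c/p_k$.

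The matrix $\m{W}_{J_N}$ is square, and $\lambda\m{I}\succeq c\lambda\m{W}_{J_N}\m{W}_{J_N}^T$ by (\ref{equ:URP}). Hence $\Sy\succeq c\sum_{n\le N}p_n\m{W}_{i_n}\m{W}_{i_n}^T$. Taking determinants and using (\ref{equ:URP}) again,
\[
|\Sy|\ge c\,(p_1\cdots p_N)^L .
\]
In particular, for fixed $\lambda$ the continuous function $\cL$ tends to infinity with $\|\bg\|$, so it attains its minimum.

Now use $p_n\ge p_k$ for $n\le K$ and $p_n\ge\lambda$ for $n>K+1$. The two lower bounds combine to give
\begin{multline}
\cL(\bg)-(N-K)L\log\lambda\\
\ge\Big(\frac{c}{p_k}+KL\log p_k\Big)+L\log\frac{p_{K+1}}{\lambda}-C .
\label{equ:key}
\end{multline}

Let $\lambda\le1$. When $\bg$ is the indicator vector of $S$, the left side of (\ref{equ:key}) is at most $C$. Indeed, $\Sy=\lambda\m{I}+\m{A}\m{A}^T$ then has $(N-K)L$ eigenvalues equal to $\lambda$ and the others at most $C$, and $\m{A}^T\Sy^{-1}\m{A}\preceq\m{I}$ gives $\m{y}^T\Sy^{-1}\m{y}\le\|\m{z}\|^2$. So the left side is also at most $C$ at every global minimizer.

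On the right side, the term in parentheses is bounded below and tends to $+\infty$ as $p_k\to0$, and the next term is nonnegative. Every global minimizer therefore has $p_k\ge c$ and $p_{K+1}\le C\lambda$. For small $\lambda$ this forces $p_k>p_{K+1}$, so $k=K$ and $J_K=S$. That is,
\begin{equation}
\gamma_i\ge c\quad(i\in S),\qquad\gamma_j\le C\lambda\quad(j\notin S).
\label{equ:gap}
\end{equation}

\emph{Step 2: the values.} Let $\bg$ be any vector satisfying (\ref{equ:gap}), such as a global minimizer or $\bg^*$. Put $\m{G}\triangleq\mathrm{diag}\{\gamma_i\m{I}_L\}_{i\in S}$ and $\m{H}\triangleq(\m{A}^T\m{A})^{-1}$. Then $\m{G}^{-1}=\cO(1)$ and $\Sy=\m{A}\m{G}\m{A}^T+\cO(\lambda)$, so
\begin{equation}
\m{H}\m{A}^T\Sy=\m{G}\m{A}^T+\cO(\lambda).
\label{equ:matrix}
\end{equation}
Multiply (\ref{equ:matrix}) by $\m{G}^{-1}$ on the left and by $\Sy^{-1}$ on the right. Since $\|\Sy^{-1}\|\le1/\lambda$, we obtain $\m{A}^T\Sy^{-1}=\cO(1)$, and hence $\Sy^{-1}\m{y}=\Sy^{-1}\m{A}\m{z}=\cO(1)$. Multiplying (\ref{equ:matrix}) on the right by the bounded matrix $\Sy^{-1}\m{A}$ now gives
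\[
\m{R}\triangleq\m{G}\m{A}^T\Sy^{-1}\m{A}=\m{I}+\cO(\lambda).
\]
We index the blocks of size $L$ in $\m{R}$ and $\m{R}\m{z}$ by $S$. The right side of (\ref{equ:xi}) equals $(\m{R}\m{z})_i=\m{z}_i+\cO(\lambda)$ for $i\in S$, and it is $\cO(\lambda)$ for $i\notin S$ by (\ref{equ:gap}). Thus $\widehat{\m{X}}=\Xg+\cO(\lambda)$.

Finally, at a global minimizer the derivative
\begin{equation}
\frac{\partial\cL}{\partial\gamma_i}=\Tr\big(\m{W}_i^T\Sy^{-1}\m{W}_i\big)-\big\|\m{W}_i^T\Sy^{-1}\m{y}\big\|^2
\label{equ:derivative}
\end{equation}
vanishes for $i\in S$, because $\gamma_i>0$. Multiplying it by $\gamma_i^2$ yields
\begin{equation}
\gamma_i=\frac{\|(\m{R}\m{z})_i\|^2}{\Tr(\m{R}_{ii})}\qquad(i\in S).
\label{equ:fixed}
\end{equation}
The right side is $\|\m{z}_i\|^2/L+\cO(\lambda)=\gamma_i^*+\cO(\lambda)$. Together with (\ref{equ:gap}), this gives $\widehat{\bg}=\bg^*+\cO(\lambda)$. \hfill$\blacksquare$

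\subsection{Proof of Theorem \ref{theorem:exact}}

Let $\bg$ be a global minimizer, keep the notation above, and let $j\notin S$. Since $K+1\le N$, (\ref{equ:URP}) applies to $S\cup\{j\}$ and shows that every column of $\m{W}_j$ is at distance at least $c$ from $\cV_S$. By Lemma \ref{lemma:CS} and (\ref{equ:gap}), the first term of $\partial\cL/\partial\gamma_j$ in (\ref{equ:derivative}) is at least $c/\lambda$. The second term is $\cO(1)$. For small $\lambda$ the derivative is thus positive, which at a minimizer forces $\gamma_j=0$. By (\ref{equ:gap}), the support of $\bg$ is exactly $S$.

Equation (\ref{equ:matrix}) now takes the exact form $\m{H}\m{A}^T\Sy=(\m{G}+\lambda\m{H})\m{A}^T$. Multiplying on the right by $\Sy^{-1}\m{A}$ gives $\m{R}^{-1}=\m{I}+\lambda\m{H}\m{G}^{-1}$. If $\bg'$ is also a global minimizer, with matrices $\m{G}'$ and $\m{R}'$, then by (\ref{equ:gap})
\[
\|\m{R}-\m{R}'\|=\lambda\big\|\m{R}\m{H}(\m{G}'^{-1}-\m{G}^{-1})\m{R}'\big\|\le C\lambda\|\bg-\bg'\| .
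\]
The right side of (\ref{equ:fixed}) is a Lipschitz function of $\m{R}$ on the ball $\|\m{R}-\m{I}\|\le1/2$, where its denominator is at least $L/2$. Hence $\|\bg-\bg'\|\le C\lambda\|\bg-\bg'\|$, and so $\bg=\bg'$ for small $\lambda$. \hfill$\blacksquare$

\end{document}
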